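# Lifted MAP Inference with Transitivity: A Dichotomy for Markov Logic Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

The transitive formula T(x,y) ∧ T(y,z) ⇒ T(x,z) is the standard example of a rule that defeats lifted inference. We determine the complexity of exact MAP inference when positively weighted transitive formulas are added to two-variable Markov logic networks (MLNs).

With one hard transitive formula, MAP inference is always domain liftable. Some optimal world consists of a number of blocks that does not depend on the domain size n, and it can be found in time polynomial in log n. For every other choice of transitive formulas and weights, some fixed MLN is NEXP-complete when n is written in binary. In particular, a single soft transitive formula rules out lifted MAP inference unless EXP = NEXP, even without evidence, equality or hard constraints.

Liftability returns if that formula is heavy enough compared with the other, soft, formulas. It also holds for any number of transitive formulas, with any positive weights, whose predicates are antisymmetric.

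## 1 Introduction

Lifted inference answers queries about a Markov logic network [4] without searching its ground network. For MAP inference, Sarkhel, Venugopal, Singla and Gogate [13] proved that this takes polynomial time in the domain size when atoms share no variables. They named the transitive formula as a case in which their method falls back to grounding. This case matters, because transitivity underlies models of ranking, taxonomies, social networks and entity resolution.

Later work handles special forms of it. Mittal et al. [11] can discard the transitive formula when the remaining MLN is single occurrence, so that an all-true or all-false assignment to each predicate is optimal. Two-variable MLNs are liftable [16], also in the presence of one linear order [15], and so is the theory of a symmetric transitive relation [7]. These last three results rest on counting, and no polynomial-time method is known even for counting transitive relations. The general lower bounds [1, 6] use specially constructed formulas and do not isolate transitivity.

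We classify MAP inference for two-variable MLNs extended with transitive formulas.

| Transitive formulas | Exact MAP inference |
|---|---|
| One, hard | Polynomial in log n (Corollary 1) |
| One, with any given finite positive weight | NEXP-complete for some MLN (Theorem 4) |
| Two or more, with any given positive weights | NEXP-complete for some MLN (Theorem 5) |
| Any number, on antisymmetric predicates | Polynomial in n (Theorem 1) |

The algorithms use exchange arguments in place of counting. The antisymmetric case adapts Zykov's symmetrization [17]. A general transitive relation may need linearly many equivalence classes at the optimum, but we show that only boundedly many of them need be large.

The lower bounds encode tilings. Closing grid cells by transitivity is an idea from the satisfiability literature. There, two-variable logic is undecidable with two transitive relations [8], or with one and counting quantifiers [14], while finite satisfiability with one is decidable [12]. Our MLNs have no existential quantifiers, so the grid must arise from optimization alone. The most delicate step is to obtain it from the violations of a single soft formula.

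Section 2 fixes notation. Section 3 gives the lifted formulations and Section 4 extends them. Section 5 proves the lower bounds, and Section 6 concludes.

## 2 Notation and Preliminaries

### 2.1 Markov Logic

Formulas have no quantifiers, constants or function symbols, but may use equality. Predicates are unary or binary, and the domain has n objects.

An MLN is a finite set of pairs (f, w), where w is rational (f is *soft*) or ∞ (f is *hard*). A world is *feasible* if it satisfies all groundings of the hard formulas. Its weight is then Σ w·N(f), where the sum is over soft formulas and N(f) counts true groundings. Infeasible worlds have weight −∞. We set 0·∞ = 0.

**Definition 1.** A *transitive MLN with profile* (w₁, …, w_r), where r ≥ 1 and 0 < w_k ≤ ∞, consists of:

- the transitive formulas for distinct predicates T₁, …, T_r, with weights w₁, …, w_r;
- arbitrary weighted formulas with at most two variables each, which may mention the T_k and any other predicates.

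A *violation* is a false grounding of a transitive formula.

### 2.2 MAP Inference in MLNs

MAP inference asks for a world of maximum weight. The MLN is fixed, and it is *domain liftable* if the task takes time polynomial in n. Our algorithms also accept unary evidence, given as the number of objects with each combination of observed unary literals. Our lower bounds use no evidence.

The *decision problem* asks, given n and θ in binary, whether some world has weight at least θ. It lies in NEXP, since a world can be guessed and evaluated. If it is NEXP-complete, then the MLN is not domain liftable unless EXP = NEXP.

### 2.3 Types and Pair Weights

The *type* of an object is the assignment to all ground atoms that mention only that object. Let t be the number of types. The *status* σ(x,y) of two distinct objects is the assignment to the atoms T_k(x,y) and T_k(y,x).

Any other atom on x and y occurs only in groundings on that pair, so it can be optimized separately. Let f_σ(i,j) be the best total weight of the two-variable groundings that use both objects, given their types i, j and their status σ. It may be −∞. Up to an additive term depending only on n, MAP inference maximizes

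$$\sum_x a(\mathrm{type}(x))+\sum_{\{x,y\}} f_{\sigma(x,y)}(\mathrm{type}(x),\mathrm{type}(y))-\sum_k w_kV_k. \tag{1}$$

Here a(i) is the weight of the groundings on one object of type i, and V_k counts the violations for T_k. Let W ≥ 1 be an integer bounding all finite |f_σ(i,j)|.

Conversely, every objective of the form (1) comes from an MLN with one formula for each i and each (i,j,σ). If all values are finite, equality is not needed: the groundings with x = y contribute a function of the type, which one-variable formulas can cancel.

## 3 Lifted Formulation of MAP Inference

We show that an optimum of (1) can be assembled from boundedly many blocks. No argument in this section changes the type of an object, so unary evidence is preserved. In the structural statements we assume that a feasible world exists.

### 3.1 MAP Inference with Antisymmetric Predicates

Call T_k *antisymmetric* if the hard two-variable formulas forbid T_k(x,y) ∧ T_k(y,x) for x ≠ y.

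**Example 1.** Let T be antisymmetric and hard transitive, and give T(x,y) weight 1. For n ≥ 2 the all-true assignment is infeasible, and the all-false assignment has weight 0. The optimum is a reflexive linear order. So a block of like objects must be allowed an internal order.

Fix an ordering of the objects. A set X is a *block* if two conditions hold: σ(x,z) does not depend on x ∈ X when z ∉ X, and all increasing pairs in X have the same status.

**Lemma 1.** *Suppose that all T_k are antisymmetric. The statuses in any feasible world can be changed, without decreasing (1), so that the objects of each type form a block.*

*Proof.* We treat the types one at a time. Let X consist of the m ≥ 2 objects of type i. Write the pair and violation terms of (1) as

$$F_0+\sum_{x\in X}g(x)+F_2.$$

Here F₀ collects the terms with no object of X, g(x) those whose only object in X is x, and F₂ those with at least two objects of X. Let σ* maximize f_σ(i,i). Violations are penalties, so F₂ ≤ m(m−1)f_{σ*}(i,i)/2.

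Choose x* ∈ X maximizing g. Give every object of X the statuses that x* has to objects outside X. Give every increasing pair in X the status σ*.

No violation now contains two objects x, x′ of X. Inside X, each T_k is empty or a linear order, apart from loops. For z ∉ X, the groundings (x,x′,z) and (z,x,x′) have a conclusion equal in value to one of their premises. The premises of (x,z,x′) contradict antisymmetry. Groundings with a repeated object hold trivially or by antisymmetry.

Hence F₂ attains its upper bound, each g(x) becomes g(x*), and F₀ is unchanged. Types treated earlier remain blocks. □

**Theorem 1.** *A transitive MLN whose transitive predicates are all antisymmetric is domain liftable, whatever its profile.*

*Proof.* Enumerate the O(n^t) vectors of type counts that are consistent with the evidence. For each, enumerate the constantly many choices of statuses within and between blocks. For a given choice, (1) is determined by the counts and is at most cubic in them. □

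In contrast, weighted model counting for two-variable logic with two linear orders is #P₁-hard [9].

### 3.2 MAP Inference with One Hard Transitive Formula

Now let the profile be (∞), with no assumption of antisymmetry. Lemma 1 fails.

**Example 2.** Let T be an equivalence relation on two types of objects. An equivalent pair earns 1 if its types differ and −2 otherwise. A class with a and b objects of the two types earns (a+b) − (a²−ab+b²). This is at most (a+b)/2, with equality for a nonempty class only at a = b = 1. For even n, every optimum therefore has n/2 classes.

Write the four statuses as ≡, <, > and ∥ (incomparable). Transitivity forces loops on equivalent objects, so set f_≡(i,j) = −∞ unless both types contain T(x,x). A transitive choice of statuses is then a partition into *classes* together with a strict partial order on the classes. The *vector* v_C ∈ ℕ^t of a class C counts its objects of each type. We write ‖·‖ for the maximum norm.

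Take σ ∈ {<, >, ∥} and a nonempty set J of types such that f_≡ and f_σ are finite on J×J. Define

$$q_{\sigma,J}(z)=\sum_{i,j\in J}\big(f_\equiv(i,j)-f_\sigma(i,j)\big)z_iz_j .$$

A rational quadratic form that is not negative definite is nonnegative at some nonzero integer vector. Indeed, it is either positive on an open set or has a nontrivial rational kernel. There are finitely many forms q_{σ,J}, so we can fix an integer K ≥ 1 such that each satisfies one of the following:

- (A) q_{σ,J}(δ) ≥ 0 for some nonzero integer vector δ with ‖δ‖ ≤ K;
- (B) q_{σ,J}(z) ≤ −‖z‖²/K for all real z.

Put ρ = 6Wt²K. Call a class *large* if ‖v_C‖ > ρ^t, and *small* otherwise.

**Lemma 2.** *For every feasible assignment of types, some optimal choice of statuses has at most t·3^t large classes.*

*Proof.* Among the optimal choices, take one that maximizes Σ_C Σ_i v_C(i)².

A large class has a coordinate above ρ^t. So one of the t intervals (ρ^ℓ, ρ^{ℓ+1}], with 0 ≤ ℓ < t, contains none of its coordinates. Choose such an ℓ. The *signature* of the class consists of ℓ, the support I of its vector, and the nonempty set J ⊆ I of coordinates above ρ^{ℓ+1}. There are at most t·3^t signatures, so it suffices to show that no two large classes share one.

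Suppose that C and C′ do. Let v, v′ be their vectors and σ the status of (C,C′). For i ∈ J and j ∈ I, the value f_≡(i,j) occurs inside C, and f_σ(i,j) occurs between C and C′. Both are therefore finite.

*Case (A).* For s ∈ {−1,0,1}, move objects between the two classes so that their vectors become v + sδ and v′ − sδ. Keep the order on classes. The coordinates in J exceed K, so this is possible, and all pair weights remain finite.

The objective is a quadratic polynomial in s with leading coefficient q_{σ,J}(δ) ≥ 0. It is maximal at s = 0, so it is constant. One of s = ±1 then gives an optimum with a larger sum of squares, a contradiction.

*Case (B).* Let z_i = ⌊v_i/2⌋ for i ∈ J and z_i = 0 otherwise. Put u = v − 2z. Then ‖u‖ ≤ ρ^ℓ and ‖z‖ ≥ ρ^{ℓ+1}/2 = 3Wt²Kρ^ℓ.

Split C into classes with vectors z and z + u. Give this pair of classes the status σ, and let both inherit the statuses of C to all other classes. The result is transitive. The objective increases by

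$$-q_{\sigma,J}(z)-\sum_{i\in J,\,j\in I}\big(f_\equiv(i,j)-f_\sigma(i,j)\big)z_iu_j\;\ge\;\frac{\|z\|^2}{K}-2Wt^2\|z\|\rho^\ell\;>\;0,$$

again a contradiction. □

**Theorem 2.** *Every transitive MLN with profile (∞) has a MAP world with the following structure.*

1. *There are at most t·3^t large classes.*
2. *For each vector v with ‖v‖ ≤ ρ^t, the classes with vector v form a chain or an antichain, and they all have the same status to any other class.*

*Proof.* Take the classes given by Lemma 2 and regard them as objects. The type of a class is its vector. For σ ∈ {<, >, ∥}, the pair weight of vectors v and v′ is Σ_{i,j} v_i v′_j f_σ(i,j). The order on classes is antisymmetric, so Lemma 1 applies. It does not change the classes themselves. □

**Corollary 1.** *For every transitive MLN with profile (∞), the MAP weight and a block description of a MAP world can be computed in time polynomial in log n.*

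*Proof.* Use one integer variable for each coordinate of each large class, and one for the number of classes with each small vector. Enumerate:

- the number of large classes and the partial order on the blocks of Theorem 2;
- whether each block of small classes is a chain or an antichain;
- whether each variable is 0, 1 or at least 2.

There are constantly many cases. Each determines whether a term −∞ occurs, and we discard those where it does.

In each remaining case, (1) is a fixed quadratic polynomial. The domain size gives a linear constraint. So does the evidence, once each combination of observed literals is marked by a fresh unary predicate. Only the right-hand sides depend on the input.

Lokshtanov [10] proved that minimizing xᵀQx over integer x with Ax ≤ b takes polynomial time when the number of variables and the entries of the integer matrices Q and A are bounded by constants. Our programs take this form after clearing denominators and adding a variable fixed to 1. □

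## 4 Extensions

### 4.1 Heavy Soft Transitivity

**Proposition 1.** *Let the profile be (w) with w ≥ 4W. Suppose that no hard formula mentions T, except possibly reflexivity and symmetry. Then some MAP world has no violations, so Corollary 1 applies.*

*Proof.* Take a MAP world with V violations. Simultaneously delete every atom T(x,y) that is a premise of a violation. Writing In and Out for the original neighborhoods, a true atom T(x,y) survives exactly when Out(y) ⊆ Out(x) and In(x) ⊆ In(y).

The surviving relation is transitive, keeps all loops, and is symmetric if T was. At most 2V pairs change, each losing at most 2W. The penalty wV disappears. □

### 4.2 Formulas over Unary Predicates

We may also add formulas with any number of variables that use only unary predicates, such as the non-shared formulas of [13] over these predicates. Their weight depends only on the type counts, which Lemmas 1 and 2 preserve. So Theorems 1 and 2 still hold. Enumerating the variables of Corollary 1 gives an algorithm polynomial in n.

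## 5 Hardness Results

In this section we minimize a *cost*, which is the negative of (1) plus a constant. Each reduction shows that the minimum cost is nonnegative, and is zero exactly on positive instances.

### 5.1 Covers of a Triangulated Torus

A *kind* is one of the following subsets of ℤ₃², for c ∈ ℤ₃²:

- a *point* {c};
- a *segment* {c, c+(1,0)}, {c, c+(0,1)} or {c, c+(1,1)};
- a *triangle* {c, c+(1,0), c+(1,1)} or {c, c+(0,1), c+(1,1)}.

There are 54 kinds. Each point lies in six segments and six triangles, and each segment lies in two triangles. Two kinds are *comparable* if one properly contains the other.

Fix a finite set Λ, a subset Λ₀, and binary relations Hor and Ver on Λ. A *labeling* of a kind maps its elements to Λ, subject to two conditions. If the kind contains (a,b) and (a+1,b), their labels are equal when a+1 ≠ 0 and are related by Hor otherwise. The same holds in the second coordinate with Ver.

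**Definition 2.** A *cover* is a finite set of nodes, each with a kind and a labeling, and a symmetric incidence relation such that:

1. each node is incident to exactly one node of each comparable kind, and to no others;
2. incident nodes have labelings that agree where both are defined;
3. if a segment node is incident to a point node and a triangle node, then those two are incident.

An *origin* is a node of kind {(0,0)} with label in Λ₀.

By condition 1, all kinds have the same number of nodes. We call it the *size* of the cover.

**Lemma 3.** *For suitable Λ, Λ₀, Hor and Ver, it is NEXP-hard to decide, given N in binary, whether there is a cover of size N² with exactly one origin.*

*Proof.* We use two published results. For some fixed tile set, it is NEXP-complete to decide whether the N×N square can be tiled with a designated tile in its four corners [5, Theorem 2.2]. Also, some finite tile set tiles the plane but has no periodic tiling [2].

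Consider a finite set of cells with commuting permutations h and v. Each cell carries one tile from each tile set, and bits Left, Bottom, Diag, U and U′. Call a cell an origin if it has both Left and Bottom. Impose the following rules at every cell x.

- Left is invariant under v, Bottom under h, and Diag under hv.
- Origins have Diag. On cells with Diag, Left and Bottom are equal.
- U(hx) = Diag(hx) ∨ (U(x) ∧ ¬Left(hx)), and Left(hx) implies U(x). The same holds for U′, v and Bottom.
- Both tile layers match between x and hx unless Left(hx), and between x and vx unless Bottom(vx).
- If hvx is an origin, then x, hx, vx and hvx carry the corner tile.

By aperiodicity, every orbit of h and v has a Left cell or a Bottom cell. If x has Left, the third rule gives a Diag cell hᵃx. Then v⁻ᵃx has both Diag and Left, so it is an origin. The Bottom case is symmetric. Thus every orbit contains an origin.

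Suppose that there is exactly one origin o. Let p and p′ be its periods under h and v. The cell hᵃvᵇo has Left exactly when p divides a, and Bottom exactly when p′ divides b. The cells (hv)ᵃo all have Diag, so p = p′. The cells therefore form a p×p torus, whose first layer solves the square tiling problem.

Conversely, a solution for the N×N square extends to such a torus, with Left, Bottom and Diag marking its first column, first row and diagonal.

Every rule concerns a window x, hx, vx, hvx. Let Λ be the set of permitted windows and Λ₀ those whose first cell is an origin. Let Hor and Ver express consistency of overlapping windows. An N×N torus then gives a cover of size N²: replace each cell by 3×3 points and triangulate.

In the other direction, the three directions of segments in a cover define permutations h₀, v₀, g₀ of its point nodes. Condition 3 gives v₀h₀ = g₀ = h₀v₀. The nodes of kind {(0,0)}, with h = h₀³ and v = v₀³, then satisfy all the rules. □

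### 5.2 Two Hard Transitive Formulas

**Theorem 3.** *Some transitive MLN with profile (∞, ∞) has an NEXP-complete decision problem.*

*Proof.* Let r_κ ≤ 12 be the number of kinds comparable to κ. Let s_κ ≤ 60 be the sum of r_{κ′} over those kinds.

Unary predicates give each object a kind, a labeling and a *port*, which is a kind comparable to its own. For distinct x and y, impose these hard constraints.

- If x and y are T₁-equivalent, they have the same kind and labeling but different ports.
- If T₂(x,y), then T₂(y,x), each object's port is the other's kind, and the labelings agree. Moreover, T₁ holds from the object of smaller kind to the other.

A T₁-class of kind κ has at most r_κ objects. By transitivity, each object has at most one T₂-partner. For x of kind κ, define

def(x) = (r_κ − size of its T₁-class) + (1 − number of its partners) ≥ 0.

Let s(x) count the objects strictly T₁-comparable to x. Let m count the objects of kind {(0,0)} with label in Λ₀. Use the cost

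$$\sum_x\big(1500\,\mathrm{def}(x)+s(x)-s_{\mathrm{kind}(x)}\big)+(m-12)^2,$$

which consists of object terms, pair terms and a constant.

If def vanishes on the class of x and on the partners of its members, then s(x) ≥ s_κ. An object with positive def spoils this condition for at most 24 objects, each contributing at least −60 through s(x) − s_κ. Since 1500 > 24·60, the cost is nonnegative. It is zero exactly when def vanishes everywhere, s(x) = s_κ everywhere, and m = 12.

In that case the T₁-classes form a cover with one origin, where transitivity gives condition 3. Conversely, every such cover gives a world of cost zero. Take n = N²Σ_κ r_κ and apply Lemma 3. □

### 5.3 One Soft Transitive Formula

**Theorem 4.** *For every rational w > 0, some transitive MLN with profile (w), with no hard formulas and no equality, has an NEXP-complete decision problem.*

By scaling all weights, we may take w = 1. Each node of a cover will be a complete tripartite graph of two-way pairs. Violations make these graphs rigid and force the right numbers of incidences. One-way pairs then earn a very small reward when a segment lies in a triangle.

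**Sizes.** Call point kinds *heavy* and all other kinds *light*. A heavy kind and a light kind are *adjacent* if they are comparable. Number the kinds κ = 1, …, 54 and let q_κ = 13⁵⁵ + 13^κ. Put

$$Q_\kappa=\begin{cases}q_\kappa&\kappa\text{ light}\\ Sq_\kappa&\kappa\text{ heavy,}\end{cases}\qquad D_\kappa=3\sum_{\kappa'\text{ adjacent to }\kappa}Q_{\kappa'}.$$

Let D be the largest D_κ over heavy κ. It does not depend on S. Put L = 720D, and choose for S a multiple of L so large that

$$\frac{Z}{D+\sqrt{2Z}}\ge L^2\quad\text{for all } Z\ge S/10. \tag{2}$$

These sizes have a *unique sum property*. If D_κ = 3Σ m_{κ′}Q_{κ′}, with nonnegative integers m_{κ′} indexed by the adjacent kinds, then all m_{κ′} equal 1. Indeed, magnitude gives Σ m_{κ′} ≤ 12, and we can then compare digits of Σ m_{κ′}q_{κ′} in base 13.

**Pairs.** Each object has a *role*, consisting of a kind, a labeling and a *part* in {1,2,3}. Roles are encoded by unary predicates so that every truth assignment encodes one. Let ν be the number of roles. A pair of distinct objects is:

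- *unrelated*, if T holds in neither direction;
- an *inner edge*, if T holds both ways, the kinds and labelings are equal, and the parts differ;
- an *outer edge*, if T holds both ways, the kinds are adjacent, and the labelings agree;
- an *arc* (u,v), if only T(u,v) holds, u has a segment kind, and v has a triangle kind containing it;
- *illegal* otherwise.

Let G be the graph of inner and outer edges. Consider an object z of kind κ. Let a and b count its inner neighbors in the two other parts, and let d = d(z) be the size of its set N(z) of outer neighbors. Let μ count the nonadjacent pairs of its inner neighbors that lie in different parts. Let μ′ count the nonadjacent pairs of an inner and an outer neighbor.

With α = a − Q_κ, β = b − Q_κ and γ = γ(z) = d − D_κ, define the integer

$$\Phi(z)=\alpha^2+\beta^2+\gamma^2-(\alpha+\beta)\gamma+2\mu+3\mu'.$$

Completing squares gives

$$\Phi(z)\ge\gamma^2/2,\qquad \Phi(z)\ge(\alpha^2+\beta^2)/2,\qquad \Phi(z)\ge2\mu+3\mu'. \tag{3}$$

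Call z *perfect* if Φ(z) = 0. Write Φ_tot = Σ_z Φ(z).

Adjacency of kinds is bipartite, so every 3-clique of G has either three inner edges or exactly one. Hence six times the number of 3-cliques equals Σ_z [2(ab−μ) + 3((a+b)d−μ′)]. Subtract this from Σ_z (a+b+d)(a+b+d−1). The number of ordered induced paths on three vertices of G is thus

$$\sum_z\big[a^2+b^2+d^2-(a+b)d-(a+b+d)+2\mu+3\mu'\big]. \tag{4}$$

Each summand differs from Φ(z) by an affine function of a+b and d, with coefficients determined by the kind of z. We can therefore assign costs to objects and edges whose total, added to (4), is exactly Φ_tot. Let R ≥ 1 bound the absolute values of these edge costs. Put

$$\Delta=2\nu(R+1),\qquad P=R\Delta+1,\qquad \varepsilon=\frac{1}{12(\Delta+1)^6}.$$

**Cost.** The cost of a world is the sum of:

- the number of violations, and the object and edge costs just chosen;
- P for each illegal pair;
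- 2D_κ − D_{κ′} − ε for each arc from kind κ to kind κ′;
- εA_κ for each object of segment kind κ, where A_κ = 3Q_τ + 3Q_{τ′} for the two triangles τ, τ′ containing κ;
- (m − 3Q_o)², where o = {(0,0)} and m counts the objects of kind o with label in Λ₀.

Arc costs are positive. Indeed, 2D_κ − D_{κ′} has the form 3S(q_i + q_j − q_k), and all ratios of the q's are below 2. Making T(x,x) true creates no violation and changes no other cost, so we consider only worlds with all loops.

**Lemma 4.** *In an optimal world, G has maximum degree at most Δ, and there are no illegal pairs.*

*Proof.* Making an object x unrelated to all others creates no violation. Optimality therefore gives

P·(illegal pairs at x) + (violations with middle object x) ≤ R·deg(x).

Let x have maximum degree k. Its neighbors form at least k²/ν − k ordered pairs of distinct objects with equal roles. Each such pair is either illegal or gives a violation with middle object x. Hence

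k²/ν − k ≤ Rk + Rk²/P.

Since P ≥ 2Rν, this gives k ≤ Δ. Then P > RΔ excludes illegal pairs. □

From now on, fix an optimal world. For an arc (u,v), let c(u,v) = |N(u) ∩ N(v)|. The arc closes c(u,v) of the paths counted in (4). It also creates the violations (z,u,v) for z ∈ N(u)∖N(v), and (u,v,z) for z ∈ N(v)∖N(u). For u of kind κ and v of kind κ′, define the integer

$$g(u,v)=3c(u,v)-d(u)-d(v)-(2D_\kappa-D_{\kappa'})=2\gamma(u)-\gamma(v)-3|N(u)\setminus N(v)|. \tag{5}$$

The net contribution of the arc to the cost is at least −g(u,v) − ε. Call the arc *useful* if g(u,v) ≥ 0, and let e(u) count the useful arcs leaving u. Other arcs contribute a positive amount, so

$$\mathrm{cost}\ \ge\ \Phi_{\rm tot}-\sum_{\text{useful}}g(u,v)+\varepsilon\sum_{u\text{ of segment kind}}\big(A_{\mathrm{kind}(u)}-e(u)\big)+(m-3Q_o)^2. \tag{6}$$

We must show that arcs cannot pay for imperfections.

A *chunk* of kind κ consists of Q_κ objects of that kind in each part, with all pairs from different parts joined by inner edges. We use the following observation twice.

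(★) *Suppose that z₁ is perfect and has perfect inner neighbors z₂ and z₃ in the two other parts. Then the inner neighbors of z₁, z₂ and z₃ form a chunk.*

To see this, let X₂ and X₃ be the two sets of inner neighbors of z₁. They are completely joined, so X₃ is exactly the set of neighbors of z₂ in that part. Let X₁ be the other inner neighbors of z₂. Perfection of z₂ joins X₁ to X₃. The inner neighbors of z₃ are then X₁ ∪ X₂, and perfection of z₃ joins X₁ to X₂.

**Lemma 5.** *Let u be light and Z = Σ_{z∈N(u)} Φ(z). If Z < S/10, then L divides γ(u).*

*Proof.* Fewer than S/10 objects of N(u) are imperfect. By (3), every z ∈ N(u) has |α|, |β| < S/5, and fewer than S/30 of its inner neighbors lie outside N(u). Since heavy kinds have Q_κ ≥ S, z has a perfect inner neighbor in N(u) in each of the two other parts.

All inner neighbors of a perfect object of N(u) lie in N(u). By (★), each perfect object of N(u) therefore lies in a chunk inside N(u), and this chunk contains all its inner neighbors. So these chunks cover N(u).

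Each of these chunks has perfect objects in all three parts. Two chunks that share a perfect object share its two other parts. They then share a perfect object in another part, and so are equal. Distinct chunks thus share fewer than S/10 objects. A shared object would have α ≥ Q_κ − S/10 > S/5, which is impossible.

Hence N(u) is a disjoint union of heavy chunks. Both d(u) and its target value are multiples of L. □

**Lemma 6.** *The sum of g(u,v) over the useful arcs is at most (5/6)Φ_tot.*

*Proof.* We first show that

$$\sum_{u\text{ light}}|\gamma(u)|\le \frac2L\,\Phi_{\rm tot}. \tag{7}$$

If |γ(u)| ≥ L, then |γ(u)| ≤ 2Φ(u)/L by (3). If 0 < |γ(u)| < L, then Z ≥ S/10 by Lemma 5. Every z ∈ N(u) has d(z) ≤ D + √(2Z), so (2) gives

$$\sum_{z\in N(u)}\frac{\Phi(z)}{d(z)}\ge L^2\ge L|\gamma(u)|.$$

A heavy object z appears in at most d(z) such sums. The first case charges only light objects and the second only heavy ones, so (7) follows.

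By (5), a useful arc satisfies

$$c(u,v)>\frac{d(u)+d(v)}3,\qquad g(u,v)\le c(u,v),\qquad g(u,v)\le2|\gamma(u)|+|\gamma(v)|.$$

Divide g(u,v) equally among the objects of N(u) ∩ N(v). Each share is at most 1, and also at most 6|γ(u)|/d(u) + 6|γ(v)|/d(v).

Suppose that a heavy object z has d(z) ≥ 10D. Arcs form a bipartite graph, so z receives at most d(z)²/4. By (3), Φ(z) ≥ (0.9·d(z))²/2. Hence z receives at most (2/3)Φ(z).

For any other heavy z, each u ∈ N(z) lies on at most 10D arcs inside N(z). Together these objects receive at most

$$\sum_{u\text{ light}}\ \sum_{z\in N(u)}10D\cdot\frac{6|\gamma(u)|}{d(u)}\ \le\ 60D\sum_{u\text{ light}}|\gamma(u)|\ \le\ \frac16\Phi_{\rm tot}.$$

Adding the two bounds proves the lemma. □

*Proof of Theorem 4.* Suppose that all objects within distance 2 of z in G are perfect. By (★), the component of z under inner edges is a chunk. Since μ′ = 0 on this chunk, its members have the same outer neighbors.

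If all objects within distance 3 of z are perfect, then N(z) is a disjoint union of whole chunks. By the unique sum property, it contains exactly one chunk of each adjacent kind.

Call an object u of segment kind κ *regular* if all objects within distance 4 of it are perfect. A useful arc (u,v) joins objects at distance 2. For regular u, equation (5) therefore forces N(u) ⊆ N(v). Fix z ∈ N(u). Then v lies in one of the two chunks in N(z) whose triangle kinds contain κ, so e(u) ≤ A_κ.

Every imperfect object has Φ ≥ 1. By Lemma 4, at most (Δ+1)⁴Φ_tot objects of segment kind are not regular, and each has e(u) ≤ Δ². Combining this with (6), Lemma 6 and the choice of ε gives

$$\mathrm{cost}\ \ge\ \frac1{12}\Phi_{\rm tot}+\varepsilon\sum_{u\text{ regular}}\big(A_{\mathrm{kind}(u)}-e(u)\big)+(m-3Q_o)^2\ \ge\ 0.$$

Suppose that the cost is zero. Then all objects are perfect, every object of segment kind κ has e(u) = A_κ, and m = 3Q_o. Take the chunks as nodes. Outer edges give the incidences of point nodes. Declare a segment node incident to a triangle node when both of its point nodes are incident to that triangle node.

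Since e(u) = A_κ, each segment node has exactly one triangle node of each kind containing its own. Conversely, take a triangle node and a segment kind inside it. Choose a point node of the triangle node that belongs to this segment kind. The unique segment node of that kind at this point is incident to the triangle node, and no other one can be. Labelings agree through the point nodes. We obtain a cover with exactly one origin.

In the other direction, take a cover with exactly one origin. Replace each node by a chunk. Join incident heavy and light chunks completely by edges, and put all arcs from each segment chunk to its incident triangle chunks. Then Φ_tot = 0, every arc has g = 0, and e(u) = A_κ throughout. Every path consisting of an arc and an inner edge is closed, so (6) holds with equality. The cost is zero.

Take n = 3N²Σ_κ Q_κ and apply Lemma 3. □

By Proposition 1, this same MLN becomes solvable in time polynomial in log n once the weight of its transitive formula alone is raised far enough.

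### 5.4 The Dichotomy

**Theorem 5.** *Fix a profile. If it is (∞), then MAP inference for every transitive MLN with that profile takes time polynomial in log n. Otherwise, some transitive MLN with that profile has an NEXP-complete decision problem.*

*Proof.* The first statement is Corollary 1. If some weight is finite, apply Theorem 4 to its predicate. Otherwise at least two weights are infinite, and Theorem 3 applies. The remaining transitive predicates occur in no other formula and can be left empty. □

The two cases are distinct without any complexity assumption, since P ≠ NEXP.

## 6 Summary and Future Work

One hard transitive formula is no obstacle to lifted MAP inference in two-variable MLNs, and neither are any number of transitive formulas on antisymmetric predicates. Softening that one formula, or adding a second unrestricted one, gives the full worst-case complexity of ground inference.

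The results concern fixed MLNs, and the constants in Theorem 2 are large. Open directions include smaller block bounds, algorithms that take the weights as input, negative weights on transitivity, and one unrestricted hard transitive predicate combined with antisymmetric ones. It would also be useful to build Lemma 1 into existing lifted MAP rule systems [3, 11].
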